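# A DISCRETE-TIME MAJORANT GIVES A SHORT PROOF OF THE POOLING LAW FOR RANDOM RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooling the activity of a nearly unstable random network over time produces a covariance that is an integral of noncommuting operators. Anonymous (2026) found all of its fixed moments in the window $T\sqrt\varepsilon\to\infty$, $T\varepsilon\to0$, where $T$ is the pooling scale and $\varepsilon$ is the stability gap. We give a short, self-contained proof of that theorem. One algebraic identity bounds the pooled covariance from above by a weighted sum of lagged covariances of the discrete-time network. The condition $T\sqrt\varepsilon\to\infty$ makes this bound tight. The condition $T\varepsilon\to0$ makes the lags irrelevant inside a trace whenever they sum to zero. What remains is the Catalan recursion and a convolution of scalar functions. The proof needs no formula for pairings with prescribed run lengths, no generating function, and no simplex integral. It applies to every real unit-energy kernel in $L^1\cap L^2$, so the original smoothness and first-moment conditions on the kernel's autocorrelation can be dropped.

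## 1 INTRODUCTION

A readout attached to a recurrent network usually receives a time average of the activity. Near instability, a small fraction of directions carries almost all the variance of that average, and the averaging rule affects how the variance is shared among them. The limiting answer is the product of a Marchenko–Pastur variable and an independent filter gain. We look for a proof in which these two factors are computed separately.

The product law is due to Anonymous (2026, Theorem 1 and Corollary 1). It lies between the equal-time law (Feng, 2026; Anonymous, 2026) and the zero-frequency law (Hu & Sompolinsky, 2022), in the regime

$$T\sqrt\varepsilon\to\infty,\qquad T\varepsilon\to0. \tag{1}$$

The only earlier proof known to us expands each moment in powers of the gain. It then finds the asymptotics of the coefficients from the piecewise polynomial pairing counts of Kemp et al. (2011). In discrete time, by contrast, the stationary covariance has a closed moment recursion (Zavatone-Veth, 2026). We reduce the pooled continuous-time problem to this easier object.

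The paper makes three contributions.

1. We construct an operator majorant of the pooled covariance from discrete-time lagged covariances and compute the trace of the error exactly.
2. We show that mixed moments of these covariances, with lags summing to zero, are asymptotic to the unlagged moments when the lags are $o(1/\varepsilon)$.
3. We deduce the pooling law at every fixed moment order, throughout regime (1), for a larger class of kernels.

Beyond elementary analysis, the inputs are the circular Wick rule, the spectral radius of a circular element, and the basic inequalities for tracial $L^p$ norms. Like the original theorem, ours takes the infinite-width limit first.

## 2 POOLED COVARIANCE IN THE CIRCULAR LIMIT

We use the model of Anonymous (2026). Realize a standard circular element $c$ in a von Neumann algebra with faithful normal tracial state $\tau$. For $0<g<1$, put

$$X=gc,\qquad \varepsilon=1-g^2 .$$

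The activity is the stationary solution of $dx_t=-(1-X)x_t\,dt+dB_t$ with unit white noise. A real kernel $h\in L^1\cap L^2$ with $\|h\|_2=1$ gives the pooled feature $\int T^{-1/2}h(s/T)x_s\,ds$.

Write $\psi_h(u)=\left|\int h(t)e^{-iut}dt\right|^2$. The spectral density of the activity and the power distribution of the filter are

$$Q_\omega=(1+i\omega-X)^{-1}(1-i\omega-X^*)^{-1},\qquad \sigma_T(d\omega)=T\psi_h(T\omega)\frac{d\omega}{2\pi}. \tag{2}$$

The measure $\sigma_T$ is even, and it has mass one by Plancherel's theorem. The pooled covariance is the positive operator

$$C=C_{T,h}=\int_{\mathbb R}Q_\omega\,\sigma_T(d\omega). \tag{3}$$

To describe its large eigenvalues, let $\nu^{(h)}_{\varepsilon,T}$ be $T/\varepsilon$ times the spectral distribution of $\varepsilon^2C/T$, restricted to $(0,\infty)$.

## 3 THE POOLING LAW FOR INTEGRABLE KERNELS

With $\mathrm{Cat}_n$ the $n$th Catalan number, define

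$$a_p=\frac{\mathrm{Cat}_{p-1}}{2^{p-1}}=\frac{\Gamma(2p-1)}{2^{p-1}p!(p-1)!},\qquad J_p(h)=\int_{\mathbb R}\psi_h(u)^p\frac{du}{2\pi},\qquad B_p(h)=a_pJ_p(h). \tag{4}$$

Since $0\le\psi_h\le\|h\|_1^2$ and $J_1(h)=1$, all these constants are finite and positive.

**Theorem 1** (Intermediate-window pooling law). *Suppose $h\in L^1(\mathbb R)\cap L^2(\mathbb R)$ is real with $\|h\|_2=1$, and fix an integer $p\ge1$. As $\varepsilon\downarrow0$ and $T\to\infty$ subject to (1),*

$$\tau(C_{T,h}^p)\sim B_p(h)\,T^{p-1}\varepsilon^{-(2p-1)}. \tag{5}$$

*In terms of the rescaled spectrum, $\int y^p\,\nu^{(h)}_{\varepsilon,T}(dy)\to B_p(h)$.*

The original statement also requires the autocorrelation $\phi_h(v)=\int h(s+v)h(s)\,ds$ to satisfy $\phi_h\in W^{1,1}\cap W^{1,\infty}$ and $\int|v||\phi_h(v)|\,dv<\infty$. Theorem 1 therefore contains it. The inclusion is strict: a kernel proportional to $(1+|t|)^{-3/2}$ violates the last condition.

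The product law extends to the larger class by the same moment argument as in Anonymous (2026).

**Corollary 1** (Product law). *Let $M$ have the aspect-one Marchenko–Pastur law, and let $U_h$ be independent of $M$ with density $\psi_h/(2\pi)$. Under the hypotheses of Theorem 1, $y\,\nu^{(h)}_{\varepsilon,T}(dy)$ converges weakly to the law of $Y_h=(M/2)\psi_h(U_h)$.*

## 4 PROOF STRATEGY

The discrete-time network $x_{n+1}=Xx_n+\xi_n$ has stationary covariance

$$S=\sum_{j\ge0}X^jX^{*j},\qquad S=1+XSX^*. \tag{6}$$

Its covariance at lag $d\in\mathbb Z$ is

$$S_d=\sum_{j,k\ge0,\ j-k=d}X^jX^{*k},\qquad\text{so that}\quad S_d=X^dS,\quad S_{-d}=SX^{*d}\quad(d\ge0). \tag{7}$$

We compare $C$ with

$$\widetilde C=\sum_{d\in\mathbb Z}\beta_dS_d,\qquad \beta_d=\int_{\mathbb R}(1+i\omega)^{-|d|}\,\sigma_T(d\omega). \tag{8}$$

The whole proof is the chain

$$\tau(C^p)\ \sim\ \tau(\widetilde C^p)\ \sim\ J_p(h)\,T^{p-1}\,\tau(S^p)\ \sim\ J_p(h)\,T^{p-1}\,a_p\,\varepsilon^{1-2p}.$$

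The first relation holds because $C\le\widetilde C$ and the two traces agree to leading order when $T\sqrt\varepsilon\to\infty$. The second holds because $\beta_d$ approximates $\phi_h(d/T)$, and lags of order $T$ that sum to zero have no leading-order effect when $T\varepsilon\to0$. The third comes from the Catalan recursion and does not involve the kernel. Appendix A proves all three, and Table 1 shows what they replace.

Table 1: **Steps of the two proofs.** The middle column refers to Appendices A.1–A.3 of Anonymous (2026).

| task | original proof | this proof |
|---|---|---|
| Catalan constant | imported tree polynomial, exponential-minimum recursion, differential equation, Lagrange inversion, simplex integral | one induction (Lemma 1) |
| unequal run lengths | two insertion bounds, matching of polynomials across chambers, Lipschitz estimate | one insertion bound and Hölder's inequality (Lemma 2) |
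| kernel constant | two-index coefficients, displacement estimates, uniform tail removal | an operator identity and Scheffé's lemma (Lemmas 3 and 4) |
| assembly | removal of the simplex boundary, Abelian summation | Cauchy–Schwarz and the triangle inequality |

## 5 LOW-ORDER CHECKS

The following checks are not used in the proof. Take the boxcar kernel, for which $\psi_h(u)=4\sin^2(u/2)/u^2$ and $\phi_h(v)=(1-|v|)_+$. At order one, Lemma 3 gives

$$\varepsilon\,\tau(C)=1-\frac{1-e^{-T\sqrt\varepsilon}}{T\sqrt\varepsilon},$$

which is Eq. (21) of Anonymous (2026).

At order two, the word $c^{j+d}c^{*j}c^kc^{*(k+d)}$ with $j,k,d\ge0$ has trace $1+\min(j,k)$ (Kemp et al., 2011, Proposition 1.5). Hence

$$\tau(S^2)=\frac1{\varepsilon^2(1-g^4)},\qquad \tau(S_dS_{-d})=g^{2|d|}\tau(S^2),$$

in agreement with Lemmas 1 and 2. If $\varepsilon\downarrow0$ with $T\varepsilon\to\zeta\in(0,\infty)$, the factor $g^{2|d|}$ survives in the calculation of Lemma 4, and

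$$\varepsilon^4\tau(\widetilde C^2)\to\zeta\int_0^1(1-v)^2e^{-\zeta v}dv=1-\frac2\zeta+\frac{2(1-e^{-\zeta})}{\zeta^2}.$$

This is the crossover function that Anonymous (2026, Eq. (59)) obtains for $C$ from a two-frequency integral.

**Relation to prior proofs.** The limit law and its constants belong to Anonymous (2026). Our use of gamma densities that sum to one, in Lemma 4, is a one-index version of the row bound in that paper.

Lemma 1 is not a new result. Its exact recursion is equivalent to the functional equation of Zavatone-Veth (2026), who extracts the critical profile by a scaling ansatz. The recursion has the form of the free compound Poisson moment formula (Nica & Speicher, 2006), and we derive it from the height observation of Kemp et al. (2011, Lemma 2.6). Feng (2026) obtains the constants $a_p$ from pairing polynomials and Lagrange inversion while studying the equal-time covariance. That paper also relates the continuous-time and discrete-time limit laws by a product formula.

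The lower bound in Lemma 2 is a summed form of the insertion argument of Kemp et al. (2011, Proposition 2.16), Feng (2026, Lemma 2.4), and Anonymous (2026). Conjugating $X$ to a contraction goes back to Rota (1960). The identity in Lemma 3 is a weighted form of the classical factorization of the operator Poisson kernel, surveyed by Chalendar (2003). What we add is the use of this kernel to majorize the pooled covariance, and the resulting reduction of all its moments to those of $S$.

**Discussion and limitations.** Each half of (1) has one job in the proof. The lower bound on $T$ permits the passage from continuous to discrete time, and the upper bound permits the removal of the lags. The Marchenko–Pastur factor is thus the critical law of the discrete-time covariance. We claim no uniformity in $p$ and no joint limit in width and gap.

## AI USE STATEMENT

An AI model produced the argument and the text. The proof has not been machine-checked.

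## A PROOF OF THE POOLING LAW

We use three standard facts.

* **Wick rule.** The trace of a word in $c,c^*$ is the number of noncrossing pairings of its letters in which every pair joins a $c$ to a $c^*$ (Nica & Speicher, 2006). In particular, it is nonnegative, it vanishes unless the two letters occur equally often, and $\tau(c^jc^{*k})=\delta_{jk}$.
* **Spectral radius.** The spectral radius of $c$ is one (Haagerup & Larsen, 2000). Thus $\|X^j\|$ decays geometrically at fixed $g<1$. Every operator series below converges absolutely in norm, uniformly in $\omega$, and may be rearranged and integrated term by term.
* **Trace norms.** For $p\ge1$, $\|A\|_p=\tau(|A|^p)^{1/p}$ is a norm. It satisfies $\|AV\|_p\le\|A\|_p\|V\|$ and Hölder's inequality $|\tau(A_1\cdots A_p)|\le\prod_r\|A_r\|_p$. Also, $0\le A\le A'$ implies $\|A\|_p\le\|A'\|_p$ (Fack & Kosaki, 1986).

Abbreviate $\phi=\phi_h$ and $\psi=\psi_h$. Since $h\in L^1\cap L^2$ is real, $\phi$ is even, continuous, and integrable, with Fourier transform $\psi$. Fourier inversion gives

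$$\phi(v)=\int_{\mathbb R}e^{-iuv}\psi(u)\frac{du}{2\pi},\qquad (\underbrace{\phi*\cdots*\phi}_{p})(0)=J_p(h). \tag{9}$$

The operators $S$, $S_d$, and $\widetilde C$ are those of Eqs. (6)–(8), and $m_p=\tau(S^p)$.

### A.1 THE CATALAN CONSTANT

**Lemma 1** (Discrete-time moments). *For fixed $p\ge1$, $m_p\sim a_p\varepsilon^{1-2p}$ as $\varepsilon\downarrow0$. Moreover, $m_1=1/\varepsilon$ exactly.*

*Proof.* Let $\mathrm{NC}(p)$ be the set of noncrossing partitions of $\{1,\dots,p\}$. We first show that

$$\tau\big((S-1)^p\big)=g^{2p}\,\tau\big((cSc^*)^p\big)=g^{2p}\sum_{\pi\in\mathrm{NC}(p)}\ \prod_{I\in\pi}m_{|I|}. \tag{10}$$

The first equality is Eq. (6). For the second, expand each $S$ to obtain words $\prod_{r=1}^p c\,(c^{j_r}c^{*j_r})\,c^*$. Call the $2p$ letters outside the parentheses *outer*. Read the word as a path from height zero, with $c$ an up-step and $c^*$ a down-step. Two paired letters enclose equally many up-steps and down-steps, so they are steps between the same two heights. The outer letters are exactly the steps between heights zero and one. They therefore pair only with one another.

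Draw the word on a circle. A noncrossing pairing of the outer letters cuts the disc into regions, and grouping the $p$ copies of $S$ by region gives some $\pi\in\mathrm{NC}(p)$. This is the usual bijection between noncrossing pairings of $2p$ points and $\mathrm{NC}(p)$. Its inverse joins the $c^*$ after each copy to the $c$ before the cyclically next copy in the same block. The remaining letters are paired separately within each region. After summing over the $j_r$, a region with $k$ copies contributes $\tau(S^k)$. This proves Eq. (10).

For $p=1$, Eq. (10) reads $m_1-1=g^2m_1$, so $m_1=1/\varepsilon$. Let $p\ge2$ and assume the lemma at lower orders. The left side of Eq. (10) is $m_p+O(\varepsilon^{3-2p})$. In the sum on the right, the one-block partition gives $m_p$, and a partition with $b\ge3$ blocks gives $O(\varepsilon^{b-2p})=O(\varepsilon^{3-2p})$. A two-block partition consists of a cyclic interval and its complement. There are $p$ intervals of each length $1\le k\le p-1$, and each such partition arises from two intervals. Hence

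$$(1-g^{2p})\,m_p=g^{2p}\,\frac p2\sum_{k=1}^{p-1}m_km_{p-k}+O(\varepsilon^{3-2p}).$$

Since $1-g^{2p}\sim p\varepsilon$, we get $\varepsilon^{2p-1}m_p\to\frac12\sum_{k=1}^{p-1}a_ka_{p-k}$. By the Catalan recursion, this limit is $a_p$. □

### A.2 REMOVING THE LAGS

**Lemma 2** (Lagged moments). *Let $\mathbf d\in\mathbb Z^p$, $|\mathbf d|=\sum_r|d_r|$, and $\theta(\mathbf d)=\tau(S_{d_1}\cdots S_{d_p})/m_p$. If $\sum_rd_r\ne0$, then $\theta(\mathbf d)=0$. Otherwise,*

$$(1-\varepsilon)^{p|\mathbf d|}\le\theta(\mathbf d)\le1. \tag{11}$$

*Proof.* In every word of the expansion, the number of letters $c$ minus the number of letters $c^*$ is $\sum_rd_r$. This gives the first claim.

For the upper bound, note that $S\ge1$ and put $V=S^{-1/2}XS^{1/2}$. Equation (6) gives $VV^*=1-S^{-1}$, so $\|V\|\le1$. For $d\ge0$ we have $S_d=S^{1/2}V^dS^{1/2}$, and $S_{-d}$ is its adjoint. Thus $\tau(S_{d_1}\cdots S_{d_p})=\tau(SV_1\cdots SV_p)$ for some contractions $V_r$. Hölder's inequality bounds this by $\|S\|_p^p=m_p$.

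For the lower bound, choose integers $q_0,\dots,q_p$ with $d_r=q_{r-1}-q_r$ and $\min_rq_r=0$. Then $q_p=q_0$ and $0\le q_r\le|\mathbf d|$. The series for $X^{q_{r-1}}SX^{*q_r}$ is a subseries of that for $S_{d_r}$, and every word has nonnegative trace. Using cyclicity of $\tau$,

$$\tau(S_{d_1}\cdots S_{d_p})\ \ge\ \tau\Big(\prod_{r=1}^pS\,X^{*q_r}X^{q_r}\Big)\ \ge\ g^{2(q_1+\cdots+q_p)}\,m_p .$$

The last step keeps only the pairings in which each displayed factor $X^{*q_r}X^{q_r}$ is paired within itself by nested chords. Those chords cross no others, so the remaining letters may be paired exactly as in $\tau(S^p)$. Finally, $q_1+\cdots+q_p\le p|\mathbf d|$ and $g^2=1-\varepsilon$. □

### A.3 THE MAJORANT

**Lemma 3** (Domination with small trace error). *For all $0<\varepsilon<1$ and $T>0$, we have $0\le C\le\widetilde C$, $\tau(\widetilde C)=1/\varepsilon$, and*

$$\varepsilon\,\tau(\widetilde C-C)=\int_{\mathbb R}\frac{u^2}{T^2\varepsilon+u^2}\,\psi(u)\frac{du}{2\pi}. \tag{12}$$

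*In particular, $\tau(\widetilde C-C)=o(1/\varepsilon)$ when $T\sqrt\varepsilon\to\infty$.*

*Proof.* Put $w=(1+i\omega)^{-1}$ and $R=(1-wX)^{-1}=\sum_{d\ge0}w^dX^d$. Then $|w|\le1$ and $Q_\omega=|w|^2RR^*\ge0$. Define

$$P_\omega=RS+SR^*-S=S+\sum_{d\ge1}\big(w^dS_d+\bar w^dS_{-d}\big).$$

Because $\sigma_T$ is an even probability measure, the $\beta_d$ are real, $\beta_0=1$, and $\int P_\omega\,\sigma_T(d\omega)=\widetilde C$. Multiplying out and using $XSX^*=S-1$,

$$\begin{aligned}(1-wX)P_\omega(1-\bar wX^*)&=S(1-\bar wX^*)+(1-wX)S-(1-wX)S(1-\bar wX^*)\\&=S-|w|^2XSX^*=|w|^2+(1-|w|^2)S.\end{aligned}$$

Therefore

$$P_\omega=Q_\omega+(1-|w|^2)\,RSR^*\ \ge\ Q_\omega, \tag{13}$$

and integration gives $\widetilde C\ge C\ge0$.

By the Wick rule, $\tau(P_\omega)=m_1=1/\varepsilon$ and

$$\tau(Q_\omega)=\sum_{j\ge0}|w|^{2j+2}g^{2j}=\frac1{\varepsilon+\omega^2}.$$

Integrating and substituting $u=T\omega$ gives both trace formulas. The last claim follows from Eq. (12) by dominated convergence. □

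### A.4 THE KERNEL CONSTANT

**Lemma 4** (Moments of the majorant). *Fix $p\ge1$. If $T\to\infty$ and $T\varepsilon\to0$, then $\tau(\widetilde C^p)\sim J_p(h)\,T^{p-1}m_p$.*

*Proof.* The case $p=1$ is contained in Lemma 3, so let $p\ge2$. We have $|\beta_d|\le1$. Whenever $d/T\to v$, dominated convergence and Eq. (9) give

$$\beta_d=\int_{\mathbb R}(1+iu/T)^{-|d|}\,\psi(u)\frac{du}{2\pi}\longrightarrow\phi(|v|)=\phi(v). \tag{14}$$

So the step functions $f_T(v)=\beta_{\lfloor Tv\rfloor}$ converge pointwise to $\phi$.

They also converge in $L^1$. For $d\ge1$, the gamma density $\gamma_d(s)=e^{-s}s^{d-1}/(d-1)!$ on $s>0$ has Fourier transform $(1+i\omega)^{-d}$. Fubini's theorem and Eq. (9) give $\beta_d=\int_0^\infty\gamma_d(s)\phi(s/T)\,ds$. Since $\sum_{d\ge1}\gamma_d(s)=1$,

$$\|f_T\|_1=\frac1T\sum_{d\in\mathbb Z}|\beta_d|\le\frac1T+\frac2T\int_0^\infty|\phi(s/T)|\,ds=\frac1T+\|\phi\|_1 .$$

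Fatou's lemma applied to $|f_T|+|\phi|-|f_T-\phi|\ge0$ now yields $\|f_T-\phi\|_1\to0$. This is Scheffé's argument.

For $\mathbf v\in\mathbb R^{p-1}$, set $d_r=\lfloor Tv_r\rfloor$ for $r<p$, and $d_p=-(d_1+\cdots+d_{p-1})$. Each integer vector with sum zero corresponds to one cube of volume $T^{1-p}$. By Lemma 2, only these vectors contribute to the expansion of $\tau(\widetilde C^p)$, so

$$\frac{\tau(\widetilde C^p)}{T^{p-1}m_p}=\int_{\mathbb R^{p-1}}\Big[\prod_{r<p}f_T(v_r)\Big]\,\beta_{d_p}\,\theta(\mathbf d)\,d\mathbf v. \tag{15}$$

The bracket converges in $L^1(\mathbb R^{p-1})$ to $\prod_{r<p}\phi(v_r)$, and $|\beta_{d_p}\theta(\mathbf d)|\le1$. We may therefore replace the bracket by its limit, at a cost of $o(1)$.

At fixed $\mathbf v$, we have $\varepsilon|\mathbf d|=O(T\varepsilon)\to0$, so $\theta(\mathbf d)\to1$ by Eq. (11). Also $\beta_{d_p}\to\phi(-v_1-\cdots-v_{p-1})$ by Eq. (14). By dominated convergence, Eq. (15) tends to the $p$-fold convolution of $\phi$ at zero. This is $J_p(h)$ by Eq. (9). □

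### A.5 PROOFS OF THE THEOREM AND THE PRODUCT LAW

*Proof of Theorem 1.* Put $L=T/\varepsilon^2$. Lemmas 1 and 4 give, for every fixed integer $q\ge1$,

$$\tau(\widetilde C^q)\sim B_q(h)\,\varepsilon^{-1}L^{q-1}. \tag{16}$$

Let $D=\widetilde C-C$. By Lemma 3, $0\le D\le\widetilde C$ and $\tau(D)=o(\varepsilon^{-1})$. Apply Cauchy–Schwarz to the spectral distribution of $D$, then monotonicity of the trace norms, then Eq. (16) with $q=2p-1$:

$$\tau(D^p)^2\le\tau(D)\,\tau(D^{2p-1})\le\tau(D)\,\tau(\widetilde C^{2p-1})=o\big(\varepsilon^{-2}L^{2p-2}\big).$$

Since $B_p(h)>0$, comparison with Eq. (16) at $q=p$ shows that $\|D\|_p=o(\|\widetilde C\|_p)$. The triangle inequality gives $\|C\|_p\sim\|\widetilde C\|_p$, which proves Eq. (5). The second form of the theorem follows from

$$\int y^p\,\nu^{(h)}_{\varepsilon,T}(dy)=\frac T\varepsilon\,L^{-p}\,\tau(C^p)=\varepsilon L^{1-p}\,\tau(C^p).\qquad\square$$

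*Proof of Corollary 1.* For each integer $q\ge0$, we have $\mathbb EM^q=\mathrm{Cat}_q$ and $\mathbb E\,\psi(U_h)^q=J_{q+1}(h)$, so $\mathbb EY_h^q=B_{q+1}(h)$. By Theorem 1, the total mass of $y\,\nu^{(h)}_{\varepsilon,T}(dy)$ tends to one and its moments tend to those of $Y_h$. Because $0\le Y_h\le2\|h\|_1^2$, these moments determine the law, and the method of moments gives weak convergence. □
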